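# Non-Convex Losses on Curved Feasible Sets: Sharp Thresholds for Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuchiya and Ito showed that, in stochastic online convex optimization, the curvature of the feasible set and the curvature of the losses add up. We ask what happens when the second curvature is negative. Suppose that the feasible set is sphere-enclosed at the optimal decision $x_\star$ with radius $\rho$, and that the mean loss $f^\circ$ is only $\beta$-weakly convex. The answer depends on $\theta=\beta\rho/\|\nabla f^\circ(x_\star)\|$ and has two sharp thresholds.

Write $\gamma=\|\nabla f^\circ(x_\star)\|/(2\rho)$. For $G$-Lipschitz losses and $\theta<1$, the dimension-free minimax regret is $\Theta\big(\frac{G^2\log T}{\gamma(1-\theta)^2}\big)$, although there may be exponentially many local minima. At $\theta=1$ the regret can stay linear for exponentially many rounds. The optimal algorithm lifts the feasible set to a paraboloid and uses one gradient per round and a farthest-point oracle. With only projections and linear optimization, the minimax regret is $\Theta\big(\frac{G^2\log T}{\gamma(1-2\theta)^2}\big)$ for $\theta<1/2$, and going beyond $1/2$ is intractable unless $\mathrm{NP}=\mathrm{RP}$. Finally, non-convexity amplifies corruption: a corruption level $C$ contributes an unavoidable term of order $\theta C/(1-\theta)$.

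## 1 Introduction

In online optimization, a learner picks $x_t$ from a convex body $K\subseteq\mathbb R^d$ in rounds $t=1,\dots,T$, pays $f_t(x_t)$, and sees $\nabla f_t(x_t)$. Its performance is measured by the regret
$$\mathsf R_T=\max_{x\in K}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big).$$
For convex losses the worst-case rate is $\sqrt T$. Curvature of the losses [15] or of the feasible set [17] can reduce it to $\log T$.

Tsuchiya and Ito [23] found a condition on $K$ that involves only the optimal decision. For i.i.d. losses with mean $f^\circ$, their *sphere-enclosed condition* is equivalent to
$$\langle\nabla f^\circ(x_\star),x-x_\star\rangle\ \ge\ \gamma\|x-x_\star\|^2\qquad\text{for all }x\in K. \tag{1}$$
For $\alpha$-strongly convex losses they proved $\mathsf R_T=O\big(\frac{G^2}{\gamma+\alpha}\log T\big)$, so the two curvatures enter through their sum.

A sum can stay positive when one term is negative. **Can the curvature of the feasible set pay for non-convexity of the losses, and at what price?**

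Let $f^\circ+\frac\beta2\|\cdot\|^2$ be convex, and put $\theta=\beta/(2\gamma)$. For $\theta<1/2$, the only stationary point is $x_\star$, and the argument of [23] extends with little change. For larger $\theta$, the gradient can point away from $x_\star$. For example, take
$$K=d^{-1/2}[-1,1]^d,\qquad u=d^{-1/2}\mathbf 1,\qquad f^\circ(x)=-\varepsilon\langle u,x\rangle-\tfrac\beta2\|x\|^2 .$$
Here $\theta=\beta/(\beta+\varepsilon)$, and once $\theta>1/2$ all $2^d$ vertices are strict local minima.

The whole range $\theta\le1$ occurs naturally. By the trust-region optimality conditions [20], every non-convex quadratic on a ball has $\theta\le1$, with equality only in the so-called hard case.

**Contributions of this paper.** We determine the dimension-free minimax regret, both when $K$ is known and when it is accessed through the usual oracles.

**Theorem 1** (informal version of Theorems 7, 9 and 11). *If $K$ is known, or farthest points in $K$ can be computed, the minimax regret for $\theta<1$ is $\Theta\big(\frac{G^2\log T}{\gamma(1-\theta)^2}\big)$. For $\theta\ge1$ it is linear up to a horizon exponential in $d$.*

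The function $f^\circ$ grows quadratically around $x_\star$ with constant $\gamma(1-\theta)$, so adding the curvatures would predict a simple pole at $\theta=1$. The true pole is double.

**Theorem 2** (informal version of Theorems 7, 8 and 11). *With polynomially many projections and linear optimizations over $K$, the minimax regret is $\Theta\big(\frac{G^2\log T}{\gamma(1-2\theta)^2}\big)$ for $\theta<1/2$, and linear for $\theta\ge1/2$. For $\theta>1/2$, access to the code of these oracles does not help a polynomial-time learner unless $\mathrm{NP}=\mathrm{RP}$.*

Thus the range $1/2<\theta<1$ is statistically easy but computationally hard in general. A farthest-point oracle exactly doubles the non-convexity that can be tolerated. Table 1 collects the bounds, and Appendix A discusses further related work.

**Table 1.** Regret under (1), with $\Lambda=G^2\log T$. The access models are defined in Section 2.2.

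| Reference | Range | Setting | Regret |
|---|---|---|---|
| [23] | convex | stochastic | $O(\Lambda/\gamma)$ |
| [23] | convex | corrupted | $O(\Lambda/\gamma+\sqrt{C\Lambda/\gamma})$ |
| Thms 7, 11 | $\theta<1/2$ | stochastic, standard access | $\Theta\big(\frac{\Lambda}{\gamma(1-2\theta)^2}\big)$ |
| Thms 7, 8 | $\theta\ge1/2$ | stochastic, standard access | $\Omega(\gamma T)$ |
| Thms 7, 11 | $\theta<1$ | stochastic, extended access | $\Theta\big(\frac{\Lambda}{\gamma(1-\theta)^2}\big)$ |
| Thm 9 | $\theta\ge1$ | stochastic, $K$ a ball | $\Omega(\gamma T)$ |
| Thm 12 | $\theta<1$ | corrupted, extended access | $O\big(\frac{\Lambda}{\gamma(1-\theta)^2}+\sqrt{C\Lambda/\gamma}+\frac{\theta C}{1-\theta}\big)$ |
| Thm 9 | $\theta<1$ | corrupted, $K$ a ball | $\Omega\big(\min\{\frac{\theta C}{1-\theta},\theta\gamma T\}\big)$ |

## 2 Preliminaries

All norms are Euclidean, $\mathbb B$ is the unit ball, $\Pi_K$ is the projection onto $K$, and $T\ge2$. The symbols $O$ and $\Omega$ hide absolute constants. We translate and scale so that $0\in K$ and $\max_{x\in K}\|x\|=1$. This changes neither $\theta$ nor $G^2/\gamma$.

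### 2.1 Assumptions on loss functions

Losses are differentiable, with gradients of norm at most $G$ on $K$. A function $f$ is *$\beta$-weakly convex* if
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac\beta2\|y-x\|^2\qquad\text{for all }x,y\in K. \tag{2}$$

In a *stochastic environment*, the $f_t$ are i.i.d. with mean $f^\circ$.

**Definition 3.** Let $\gamma>0$ and $\theta\ge0$. The pair $(K,f^\circ)$ is a *$(\gamma,\theta)$-instance* if $f^\circ$ is $\beta$-weakly convex with $\beta=2\theta\gamma$, and a minimizer $x_\star$ of $f^\circ$ over $K$ satisfies (1).

Geometrically, (1) places $K$ in the ball with center $x_\star+\nabla f^\circ(x_\star)/(2\gamma)$ and radius $\rho=\|\nabla f^\circ(x_\star)\|/(2\gamma)$. The learner does not know this ball. Some point of $K$ is at distance at least $1/2$ from $x_\star$, so $\gamma\le2G$. Inequalities (1) and (2) give
$$f^\circ(x)-f^\circ(x_\star)\ge\gamma(1-\theta)\|x-x_\star\|^2. \tag{3}$$
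In particular, for $\theta\le1$, a point satisfying (1) is automatically a minimizer. A $(\gamma,\theta)$-instance is also a $(\gamma,\theta')$-instance for every $\theta'\ge\theta$.

In a *corrupted environment*, i.i.d. functions $\tilde f_t$ with mean $f^\circ$ are replaced by adversarially chosen $\beta$-weakly convex losses $f_t$, subject to $\mathbb E\sum_t\sup_K|f_t-\tilde f_t|\le C$.

### 2.2 Access to the feasible set

With *standard access*, the learner can project onto $K$ and maximize linear functions over $K$. Projection also provides membership and separation.

With *extended access*, it can in addition find a point of $K$ farthest from a given point. This is tractable for boxes, ellipsoids, and polytopes given by their vertices. For a $0/1$ polytope it reduces to linear optimization, because $\|x-c\|^2$ agrees with an affine function on $\{0,1\}^d$.

### 2.3 Universal online learning

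We use the following guarantee for the Maler algorithm [26, Theorem 1], whose proof applies to every comparator.

**Lemma 4.** *Let $Z\subseteq2\mathbb B$ be compact and convex. There is a deterministic algorithm choosing $z_t\in Z$ such that, for all vectors $h_t$ with $\|h_t\|\le H$ and all $z\in Z$,*
$$\sum_t\langle h_t,z_t-z\rangle\le O\Big(H\sqrt{\log T\textstyle\sum_t\|z_t-z\|^2}+H\log T\Big). \tag{4}$$

Appendix B derives an oracle version by a routine reduction.

**Lemma 5.** *Bound (4) can be achieved with $O(T^2)$ linear optimizations over $Z$ per round and no other access to $Z$.*

## 3 Regret lower bounds

In this section $\gamma\le G/24$. The learner may be randomized, knows $T,G,\gamma,\theta$, and observes loss values as well as gradients. The linear optimization oracle returns the maximizer of smallest norm.

### 3.1 Hiding a feasible set

Let $e_1,\dots,e_N$ be orthonormal. Let $a_1\ge\dots\ge a_N>\tau>0$ satisfy $\sum_i a_i^2=1$. Using Minkowski sums, define
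$$u=\sum_{i=1}^N a_ie_i,\qquad K^{\rm hid}=\sum_{i=1}^N a_i\operatorname{conv}\big(\tau\mathbb B\cup\{e_i\}\big).$$
This convex body contains $0$ and $u$. Let $K^{(t)}\subseteq K^{\rm hid}$ be obtained by replacing each summand with $i\ge t$ by $a_i\tau\mathbb B$. It depends only on $e_1,\dots,e_{t-1}$.

Call a vector $y$ *$t$-blind* if $y=0$, or if $|\langle y,e_i\rangle|<\tau\|y\|$ for all $i\ge t$.

**Lemma 6.** *Let $\omega=(1+\tau\sqrt N)^2/(1-\tau/a_N)$.*

*(a) Every $x\in K^{\rm hid}$ satisfies $\|x-u\|^2\le\omega\langle u,u-x\rangle$. If $\omega\le2$, then $K^{\rm hid}\subseteq\mathbb B$.*

*(b) If $y$ is $t$-blind, linear optimization in direction $y$ gives the same answer on $K^{\rm hid}$ and on $K^{(t)}$. If $z-\Pi_{K^{(t)}}(z)$ is $t$-blind, then $\Pi_{K^{\rm hid}}(z)=\Pi_{K^{(t)}}(z)$.*

*Proof.* (a) Write $u-x=\sum_i a_is_i(e_i-\tau b_i)$ with $s_i\in[0,1]$ and $b_i\in\mathbb B$. Then
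$$\|u-x\|\le(1+\tau\sqrt N)\Big(\sum_i a_i^2s_i\Big)^{1/2},\qquad\langle u,u-x\rangle\ge\Big(1-\frac\tau{a_N}\Big)\sum_i a_i^2s_i .$$
This proves the inequality. The inclusion follows from $\|x\|^2=1+\|x-u\|^2-2\langle u,u-x\rangle$.

(b) For $y=0$, both answers are $0$. For a nonzero $t$-blind $y$ and $i\ge t$, the unique maximizer over $\operatorname{conv}(\tau\mathbb B\cup\{e_i\})$ is $\tau y/\|y\|$. Hence the two bodies have the same maximizers. Finally, a point $p$ of a convex body is the projection of $z$ exactly when it maximizes $\langle z-p,\cdot\rangle$ over the body. ∎

We also use the spherical cap bound [2, Lemma 2.2]. If $e$ is uniform on the unit sphere of an $m$-dimensional subspace and $y\ne0$ is fixed, then
$$\Pr\big(|\langle y,e\rangle|\ge\tau\|y\|\big)\le2\exp(-m\tau^2/2). \tag{5}$$

### 3.2 Lower bounds below the thresholds

One construction gives both double poles. It needs no noise.

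**Theorem 7.** *Consider either of the following settings.*

*(i) $K=\mathbb B$, $\theta<1$, $\Delta=1-\theta$, and $M=0$.*

*(ii) The learner has standard access and makes at most $M$ oracle calls in total, $\theta<1/2$, and $\Delta=1-2\theta$.*

*If $d\ge\operatorname{poly}(T,G/\gamma,1/\Delta)\log(M+T)$, then for every learner there is a $(\gamma,\theta)$-instance with $f_1=\dots=f_T=f^\circ$ on which*
$$\mathsf R_T=\Omega\left(\frac{G^2}{\gamma\Delta^2}\log\Big(1+\frac{\gamma^2\Delta^2T}{G^2}\Big)\right).$$

For $T\ge(G/(\gamma\Delta))^4$, the logarithm is of order $\log T$. Taking $\Delta=T^{-1/2}$ in (ii) gives $\Omega(\gamma T)$ for every $\theta\ge1/2$.

The hard loss has two parts. A convex part reveals one coordinate of the optimum per round. A weakly convex part supplies the rest of the gradient at the optimum and charges for every undiscovered coordinate, without revealing any of them.

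*Proof.* **Step 1: parameters.** Put
$$\lambda=\beta+2\gamma\Delta,\qquad\eta=\Delta/2,\qquad\varepsilon=\lambda-\beta(1-\eta).$$
Then $\lambda=2\gamma$ in (i), and $\lambda=\gamma(1+\Delta)$ in (ii). In both cases $2\gamma\Delta\le\varepsilon\le3\gamma\Delta$ and $\varepsilon\le\lambda\le G/12$. Set
$$n=\big\lfloor(G/(12\varepsilon))^2\big\rfloor\ge1,\qquad N=n+2T,\qquad a_i=\frac{A}{n+i},\qquad L=3\varepsilon A,$$
where $A>0$ is chosen so that $\sum_{i\le N}a_i^2=1$.

We have $\sum_{i=1}^N(n+i)^{-2}\le1/n$. For $t\le T$,
$$\sum_{i=t}^N\frac1{(n+i)^2}\ge\frac1{n+t}-\frac1{n+N+1}\ge\frac1{2(n+t)}.$$
Therefore $n\le A^2\le4n$, which gives $L\le G/2$ and
$$r_t^2:=\sum_{i\ge t}a_i^2\ge\frac{n}{2(n+t)}. \tag{6}$$

Choose $\tau\le\min\{\eta a_N,\ \varepsilon a_N^2/(4L)\}$ small enough that $\omega\le1+\Delta$. We can take $1/\tau$ polynomial in $T$, $G/\gamma$ and $1/\Delta$. Draw $e_1,\dots,e_N$ as a uniformly random orthonormal frame, and write $x^{(i)}=\langle x,e_i\rangle$. In setting (ii), let $K=K^{\rm hid}$.

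**Step 2: the convex part.** Let $w_0=0$, and for $1\le m\le N$ let
$$w_m=\varepsilon\sum_{i<m}a_ie_i+Le_m .$$
Put $\ell_m(x)=\langle w_m,u-x\rangle$. This function involves only $e_1,\dots,e_m$.

Since $\varepsilon a_j/L=1/(3(n+j))<1$, the numbers $P_i=\prod_{j=i+1}^N(1-\varepsilon a_j/L)$ are the cumulative sums of a probability vector $\pi$ on $\{0,\dots,N\}$. For $i\ge1$ they satisfy $L\pi_i=\varepsilon a_iP_i$. The coefficient of $e_i$ in $\sum_m\pi_mw_m$ is therefore $\varepsilon a_i(1-P_i)+L\pi_i=\varepsilon a_i$. That is,
$$\sum_m\pi_mw_m=\varepsilon u .$$

With $\delta=\varepsilon a_N^2/8$ and $p$ ranging over probability vectors, define
$$F(x)=\max_p\Big\{\sum_{m=0}^Np_m\ell_m(x)-\frac\delta2\|p-\pi\|^2\Big\}.$$
The maximizer $p(x)$ is unique. Hence $F$ is convex and continuously differentiable, with $\nabla F(x)=-\sum_mp_m(x)w_m$. Because $p(u)=\pi$, and $\pi$ is always a feasible choice,
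$$F(u)=0,\quad\nabla F(u)=-\varepsilon u,\quad\|\nabla F\|\le\varepsilon+L,\quad F(x)\ge\varepsilon\langle u,u-x\rangle. \tag{7}$$

Let $x\in\mathbb B$ be $t$-blind and let $t\le m<N$. Since $L(a_m-a_{m+1})=3\varepsilon a_ma_{m+1}\ge2\varepsilon a_m^2$,
$$\begin{aligned}\ell_m(x)-\ell_{m+1}(x)&=L(a_m-a_{m+1})-\varepsilon a_m^2-(L-\varepsilon a_m)x^{(m)}+Lx^{(m+1)}\\&\ge\varepsilon a_N^2-2L\tau\ \ge\ 4\delta .\end{aligned}$$
If $p_m(x)>0$ for some $m>t$, moving mass from $m$ to $t$ would increase the objective at rate at least $4\delta-2\delta>0$. So $p(x)$ is supported on $\{0,\dots,t\}$. Consequently $F(x)$ and $\nabla F(x)$ can be computed from $x,e_1,\dots,e_t$.

**Step 3: the weakly convex part.** Let $\sigma=a_N^2/8$. Let $\chi$ be the continuous function that vanishes outside $[\eta,1+\sigma]$, equals $1-\eta$ at $1$, and is affine on $[\eta,1]$ and on $[1,1+\sigma]$. Define
$$\psi(s)=\int_s^1\chi(r)\,dr,\qquad W(x)=\beta\sum_{i=1}^Na_i^2\,\psi\big(x^{(i)}/a_i\big).$$
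The slope of $\chi$ is at most $1$, so $W$ is $\beta$-weakly convex. Moreover,
$$W(u)=0,\qquad\nabla W(u)=-\beta(1-\eta)u,\qquad\|\nabla W\|\le\beta(1-\eta).$$

We have $\psi\ge-\sigma/2$ everywhere, and $\psi=(1-\eta)^2/2\ge1/8$ on $(-\infty,\eta]$. At a $t$-blind $x\in\mathbb B$, the terms with $i\ge t$ thus have known values and zero gradients, and
$$W(x)\ge\beta\big(r_t^2/8-\sigma/2\big)\ge\beta r_t^2/16. \tag{8}$$

**Step 4: the instance.** Let $f^\circ=F+W$. It is $\beta$-weakly convex, its gradients have norm at most $\lambda+L\le G$, and $\nabla f^\circ(u)=-\lambda u$.

Condition (1) holds with $x_\star=u$. In setting (i), this follows from $\|x-u\|^2\le2\langle u,u-x\rangle$ on $\mathbb B$. In setting (ii), it follows from Lemma 6(a) and $\omega\le\lambda/\gamma\le2$.

For a $t$-blind $x\in\mathbb B$, the bound $\tau\le a_N/2$ gives
$$\langle u,u-x\rangle\ge\tfrac12\|x-u\|^2\ge r_t^2/8 .$$
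Together with (6), (7), (8) and $\varepsilon+\beta\ge\lambda\ge\gamma$, this yields
$$f^\circ(x)-f^\circ(u)\ge\frac{(\varepsilon+\beta)r_t^2}{16}\ge\frac{\gamma n}{32(n+t)}. \tag{9}$$

**Step 5: the learner stays blind.** Fix the learner's random seed and consider a simulated game. Oracle calls made in round $t$, before $x_t$ is chosen, are answered for $K^{(t)}$. The feedback on $x_t$ is computed from $x_t,e_1,\dots,e_t$ by the formulas valid at $t$-blind points. The simulation stops if the learner exceeds its budget.

The *test vectors* of round $t$ are $x_t$, the directions of the linear optimization calls, and the residuals $z-\Pi_{K^{(t)}}(z)$ of the projection calls. They are functions of $e_1,\dots,e_{t-1}$. Conditionally on these vectors, each $e_i$ with $i\ge t$ is uniform on the sphere of a subspace of dimension at least $d-N$.

By (5), all test vectors are blind for their rounds, except with probability at most
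$$2N(M+T)\exp\big(-(d-N)\tau^2/2\big).$$
This is at most $1/2$ when $d\ge N+2\tau^{-2}\log(4N(M+T))$.

When all test vectors are blind, Lemma 6(b) and Steps 2–3 show by induction that the simulated and real games coincide. Then (9) applies to every $x_t$. Otherwise, the regret is nonnegative. Averaged over the frame and the seed, the regret is therefore at least
$$\frac{\gamma n}{64}\sum_{t=1}^T\frac1{n+t}\ge\frac{\gamma n}{64}\log\Big(1+\frac T{n+1}\Big).$$
Some frame attains this bound. To conclude, use $n\ge\frac12\big(\frac{G}{36\gamma\Delta}\big)^2$ and $n+1\le\big(\frac G{\gamma\Delta}\big)^2$. ∎

### 3.3 Lower bounds at and beyond the thresholds

Past $\theta=1/2$, standard access fails even for a known concave quadratic loss.

**Theorem 8.** *Let $1/2<\theta<1$.*

*(a) Suppose a learner with standard access makes at most $M$ calls, where $M+T\le\frac14\exp((2\theta-1)^2d/50)$. Then $\mathsf R_T\ge\gamma T/8$ on some $(\gamma,\theta)$-instance.*

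*(b) Fix rational $\theta,\gamma,G$. Suppose an instance is given by polynomial-time programs that compute the loss, its gradient, and the two standard oracles to any requested precision. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time learner achieves $\mathsf R_T\le\gamma T/8$ on every such instance with $T$ polynomial in the input size.*

*Proof of (a).* Take $N=1$ and $\tau=(2\theta-1)/5$, with $u$ uniform on the sphere. Let
$$K=\operatorname{conv}(\tau\mathbb B\cup\{u\}),\qquad f_t(x)=f^\circ(x)=\tfrac\beta2(1-\|x\|^2).$$
Since $\tau\le1/5$, we have $\omega\le1+4\tau\le2\theta$. As $\nabla f^\circ(u)=-2\theta\gamma u$, Lemma 6(a) gives (1) with $x_\star=u$.

Every $x\in K$ satisfies $\|x\|^2\le\max_{y\in K}\langle x,y\rangle=\max\{\langle x,u\rangle,\tau\|x\|\}$. Hence, for $x\in K$,
$$\langle x,u\rangle\le\tau\|x\|\quad\Longrightarrow\quad f^\circ(x)-f^\circ(u)\ge\tfrac\beta2(1-\tau^2)\ge\gamma/4. \tag{10}$$
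Simulate the learner on $\tau\mathbb B$. Its at most $M+T$ test vectors are independent of $u$. By (5), they are all $1$-blind with probability at least $1/2$. In that event the simulation is the real game, and (10) applies in every round. ∎

Part (b) is proved in Appendix C. The next theorem holds without any computational restriction.

**Theorem 9.** *Let $K=\mathbb B$ and $T\le\frac14e^{d/8}$. For every learner:*

*(a) there is a $(\gamma,1)$-instance with a fixed smooth loss on which $\mathsf R_T\ge\gamma T/4$;*

*(b) for $0<\theta<1$ and $C\ge2\gamma$, there is a $(\gamma,\theta)$-instance with corruption level at most $C$ on which $\mathsf R_T=\Omega\big(\min\{\frac{\theta C}{1-\theta},\theta\gamma T\}\big)$.*

*Proof.* Let $u$ be uniform on the sphere, $P=\operatorname{conv}(\frac12\mathbb B\cup\{u\})$, and $\varepsilon=2\gamma(1-\theta)$. Define
$$h(x)=\tfrac\beta2(1-\|x\|^2)+\beta\operatorname{dist}(x,P)^2,\qquad f^\circ(x)=h(x)+\varepsilon\langle u,u-x\rangle .$$
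Both functions are $\beta$-weakly convex, have Lipschitz gradients of norm at most $4\gamma$ on $\mathbb B$, and are minimized over $\mathbb B$ at $u$. Since $\nabla f^\circ(u)=-2\gamma u$, condition (1) holds.

Let $T_0=\min\{T,\lfloor C/\varepsilon\rfloor\}$ if $\theta<1$, and $T_0=T$ if $\theta=1$. Use $f_t=h+\varepsilon$ for $t\le T_0$ and $f_t=f^\circ$ afterwards. The total corruption is $\varepsilon T_0$, which is at most $C$ in (b) and zero in (a).

Apply Lemma 6(b) with $N=1$ and $\tau=1/2$. At a $1$-blind point, $h$ has the same value and gradient as
$$\tfrac\beta2(1-\|x\|^2)+\beta\big(\|x\|-\tfrac12\big)_+^2 .$$
This function does not depend on $u$ and is at least $\beta/4$ on $\mathbb B$. Simulate the first $T_0$ rounds with it in place of $h$. By (5), all decisions are $1$-blind with probability at least $1/2$. No round has negative regret against $u$, so $\mathsf R_T\ge\beta T_0/8$ for some $u$. Both claims follow. ∎

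## 4 Regret upper bounds

### 4.1 Lifting the feasible set

Condition (1) gives more than its face value at points that are not extreme. If $x$ is the mean of a distribution on $K$ with variance $v$, averaging (1) yields an extra $\gamma v$ on the right-hand side. Our algorithm keeps track of this variance and uses the extra term to pay for non-convexity.

Let
$$\phi(x)=\big(x,\tfrac12\|x\|^2\big),\qquad Z=\operatorname{conv}\phi(K)\subseteq\mathbb R^{d+1}.$$
Linear optimization over $Z$ means maximizing $\langle y,x\rangle+\frac s2\|x\|^2$ over $K$. This is a projection if $s<0$, a linear optimization if $s=0$, and a farthest-point query if $s>0$.

**Algorithm.** The inputs are $T$, $G$, and a parameter $b\in[0,4G]$. Run the algorithm of Lemma 5 on $Z$ with $H=9G$. In round $t$:

1. Receive $z_t=(x_t,y_t)\in Z$ and play $x_t$.
2. Observe $g_t=\nabla f_t(x_t)$ and return $h_t=(g_t+bx_t,\,-b)$.

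Write $v_t=2y_t-\|x_t\|^2$. When $b=0$ we omit the lift: we run Lemma 5 on $K$ with $h_t=g_t$ and set $v_t=0$. That case needs only standard access.

For $w\in K$, define
$$Q_t(w)=\|x_t-w\|^2+v_t,\qquad s_t(w)=\langle g_t,x_t-w\rangle+\tfrac b2\big(\|x_t-w\|^2-v_t\big).$$
Put $V(w)=\mathbb E\sum_tQ_t(w)$, $S(w)=\mathbb E\sum_ts_t(w)$, and $\Lambda=G^2\log T$.

**Lemma 10.** *In every environment, $x_t\in K$ and $v_t\ge0$. Under (1), for all $w\in K$,*
$$\langle\nabla f^\circ(x_\star),x_t-x_\star\rangle\ge\gamma Q_t(x_\star), \tag{11}$$
$$S(w)\le O\big(\sqrt{\Lambda V(w)}+\Lambda/\gamma\big). \tag{12}$$

*Proof.* Suppose $b>0$. There is a finitely supported random point $X\in K$ with $z_t=\mathbb E_X\phi(X)$. Then $x_t=\mathbb E_XX$ and $v_t=\mathbb E_X\|X-x_t\|^2$, so $Q_t(w)=\mathbb E_X\|X-w\|^2$. Averaging (1) over $X$ gives (11).

Next, $\|h_t\|\le G+2b\le H$, and
$$\langle h_t,z_t-\phi(w)\rangle=\langle g_t+bx_t,x_t-w\rangle-\tfrac b2\big(\|x_t\|^2+v_t-\|w\|^2\big)=s_t(w).$$
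The map $\phi$ is $\sqrt2$-Lipschitz on $\mathbb B$, so
$$\|z_t-\phi(w)\|^2\le\mathbb E_X\|\phi(X)-\phi(w)\|^2\le2Q_t(w).$$
Now (12) follows from (4), Jensen's inequality, and $G\log T\le2\Lambda/\gamma$. For $b=0$, the claims follow directly from (1) and (4). ∎

### 4.2 Regret bounds in stochastic environments

**Theorem 11.** *Consider a stochastic $(\gamma,\theta)$-instance, and suppose that*
$$\kappa:=\gamma(1-\theta)-\tfrac12|b-\beta|>0 .$$
*Then the algorithm achieves $\mathsf R_T=O(\gamma G^2\kappa^{-2}\log T)$. In particular:*

*(i) if $\theta<1$, the choice $b=\beta$ gives $\mathsf R_T=O\big(\frac{G^2\log T}{\gamma(1-\theta)^2}\big)$ with extended access;*

*(ii) if $\theta<1/2$, the choice $b=0$ gives $\mathsf R_T=O\big(\frac{G^2\log T}{\gamma(1-2\theta)^2}\big)$ with standard access.*

Both bounds match Theorem 7 up to absolute constants when $\gamma\le G/24$ and $T\ge(G/(\gamma\Delta))^4$. The algorithm needs neither $\gamma$ nor the enclosing sphere. Only the mean loss has to be weakly convex.

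*Proof.* Let $d_t=\|x_t-x_\star\|$. Adding (2) to its version with $x$ and $y$ exchanged, and then using (11), gives
$$\langle\nabla f^\circ(x_t),x_t-x_\star\rangle\ge\gamma(d_t^2+v_t)-\beta d_t^2 .$$
Let $\mathbb E_t$ denote expectation given the past, so that $\mathbb E_tg_t=\nabla f^\circ(x_t)$. Then
$$\mathbb E_ts_t(x_\star)\ge\big(\gamma-\beta+\tfrac b2\big)d_t^2+\big(\gamma-\tfrac b2\big)v_t\ge\kappa Q_t(x_\star).$$
Thus $\kappa V(x_\star)\le S(x_\star)$. Combining this with (12) and $\kappa\le\gamma$ yields
$$V(x_\star)=O(\Lambda/\kappa^2),\qquad S(x_\star)=O(\Lambda/\kappa).$$

The assumption $\kappa>0$ implies $b<2\gamma$ and $\beta<2\gamma$. By (2),
$$f^\circ(x_t)-f^\circ(x_\star)\le\mathbb E_ts_t(x_\star)+\tfrac{\beta-b}2d_t^2+\tfrac b2v_t\le\mathbb E_ts_t(x_\star)+\gamma Q_t(x_\star).$$
Summing gives $\mathsf R_T\le S(x_\star)+\gamma V(x_\star)=O(\gamma\Lambda/\kappa^2)$. ∎

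The proof explains the double pole. The small margin $\kappa$ controls how quickly $x_\star$ is located, while the cost of the remaining uncertainty is set by the full curvature $\gamma$.

### 4.3 Regret bounds in corrupted stochastic environments

**Theorem 12.** *On a $(\gamma,\theta)$-instance with $\theta<1$ and corruption level at most $C$, the algorithm with $b=\beta$ achieves, without knowing $C$,*
$$\mathsf R_T=O\left(\frac{G^2\log T}{\gamma(1-\theta)^2}+\sqrt{\frac{CG^2\log T}{\gamma}}+\frac{\theta C}{1-\theta}\right).$$

At $\theta=0$ this recovers the bound of [23]. Theorems 7 and 9 show that the first and third terms are necessary.

*Proof.* Here $\kappa=\gamma(1-\theta)$. Weak convexity of $f_t$ gives, for every $w\in K$,
$$f_t(x_t)-f_t(w)\le s_t(w)+\tfrac\beta2v_t. \tag{13}$$
Weak convexity of $f^\circ$ and (11) give
$$f^\circ(x_t)-f^\circ(x_\star)-\tfrac\beta2v_t\ge\kappa Q_t(x_\star).$$
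Replacing $f^\circ$ by $f_t$ changes the expected sum of the left-hand side by at most $2C$. By (13), $\kappa V(x_\star)\le S(x_\star)+2C$. With (12), we obtain
$$V(x_\star)=O(\Lambda/\kappa^2+C/\kappa).$$

Let $w$ minimize $\mathbb E\sum_tf_t$ over $K$. By (3),
$$\kappa T\|w-x_\star\|^2\le T\big(f^\circ(w)-f^\circ(x_\star)\big)\le2C,$$
so $V(w)\le2V(x_\star)+4C/\kappa$. Applying (13) and (12) at $w$ gives
$$\mathsf R_T\le S(w)+\theta\gamma V(x_\star)\le O\Big(\frac{\gamma\Lambda}{\kappa^2}+\sqrt{\frac{C\Lambda}\kappa}+\frac{\theta C}{1-\theta}\Big).$$
Finally, $1/\kappa=1/\gamma+\theta/\kappa$ implies
$$\sqrt{\frac{C\Lambda}\kappa}\le\sqrt{\frac{C\Lambda}\gamma}+\frac\Lambda\gamma+\frac{\theta C}{1-\theta}.\qquad∎$$

## 5 Conclusion

A single enclosing sphere at the optimum compensates for non-convexity exactly when $\beta\rho<\|\nabla f^\circ(x_\star)\|$, in the dimension-free minimax sense. Projections and linear optimization reach half of this range, and farthest points reach all of it.

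Two questions remain open. First, for $\theta\ge1/2$ our algorithm needs an estimate of $\beta$ with error below $2\gamma(1-\theta)$, and we do not know the cost of removing this input. Second, the losses in Theorem 7 have a smoothness constant and a dimension that grow with $T$. The dependence on $\theta$ may be milder when either is fixed.

## References

1. N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. COLT, 2019.
2. K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
3. M. Balashov, B. Polyak, A. Tremba. Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580.
4. A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373.
5. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
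6. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
7. M. Charikar, C. Pabbaraju, A. Tewari. From non-convex to strongly convex: curvature-adaptive FTPL for online optimization. arXiv:2606.02948.
8. A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
9. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
10. D. Davis, D. Drusvyatskiy, K. MacPhee, C. Paquette. Subgradient methods for sharp weakly convex functions. *J. Optim. Theory Appl.*, 2018.
11. S. Dobzinski, J. Vondrák. From query complexity to computational complexity. STOC, 2012.
12. H. Edelsbrunner, R. Seidel. Voronoi diagrams and arrangements. *Discrete Comput. Geom.*, 1986.
13. V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.
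14. P. Hammer, A. Rubin. Some remarks on quadratic programming with 0–1 variables. *RAIRO*, 1970.
15. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007.
16. N. Ho-Nguyen, F. Kılınç-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM J. Optim.*, 2017.
17. R. Huang, T. Lattimore, A. György, C. Szepesvári. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. *JMLR*, 2017.
18. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
19. J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
20. J. Moré, D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.
21. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
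22. A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT, 2020.
23. T. Tsuchiya, S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. NeurIPS, 2024. arXiv:2402.12868.
24. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.
25. J.-P. Vial. Strong and weak convexity of sets and functions. *Math. Oper. Res.*, 1983.
26. G. Wang, S. Lu, L. Zhang. Adaptivity and optimality: a universal algorithm for online convex optimization. UAI, 2019.
27. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Additional related work

**Curved sets and non-convex objectives.** Balancing weak convexity against strong convexity to certify global optimality, as in (3), goes back at least to Vial [25]. The closest algorithmic work we know is by Balashov, Polyak and Tremba [3]. They prove linear convergence of a deterministic Frank–Wolfe method for smooth non-convex functions on the boundary of a strongly convex set, when the gradient is large compared with the curvature. Their hypotheses concern the whole boundary. Ours constrain the gradient at one unknown point and allow noise, flat faces and spurious local minima.

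**Convexification.** When all extreme points lie on one known sphere, adding a convex quadratic that vanishes on that sphere is a classical device [14, 16]. Our lift extends it to arbitrary bodies, where the relevant sphere depends on the unknown optimum. The lifting map itself is standard in the study of Voronoi diagrams [12]. The self-bounding step in Section 4 follows [23].

**Non-convex learning.** General online methods [1, 7, 22] observe entire loss functions and call an oracle that globally minimizes their perturbed sums. Our oracles involve only $K$. Other results assume a convex reparametrization [4], which excludes spurious local minima. For general weakly convex objectives, first-order guarantees concern stationarity [9, 19], or require sharpness and a warm start [10].

**Lower-bound techniques.** Chains that reveal one direction per query come from [21], and their randomly rotated versions from [6, 27]. Hiding a spike in a ball is the classical obstruction to norm maximization [5]. The use of list decoding to make a hidden object computationally hard to find is due to Dobzinski and Vondrák [11]. The particular chain, weakly convex penalty and hidden body of Section 3.2 are what produce the exact dependence on $\theta$.

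## B Proof of Lemma 5

We adapt the constraint reduction of [8]. Run the algorithm of Lemma 4 on $2\mathbb B$ with gradient bound $3H$, and call its iterates $w_t$. Put $\delta=1/T$.

Within $k$ steps, the Frank–Wolfe method applied to $\frac12\|w_t-\cdot\|^2$ over $Z$ finds an iterate with duality gap $O(1/k)$ [18, Theorem 2]. Hence $O(T^2)$ calls produce $z_t\in Z$ with
$$\langle w_t-z_t,z-z_t\rangle\le\delta^2\qquad\text{for all }z\in Z .$$
Let $\xi_t=\|w_t-z_t\|\le4$ and $n_t=(w_t-z_t)/\max\{\xi_t,\delta\}$. Output $z_t$, and feed $h_t+2Hn_t$ to the inner algorithm.

For $z\in Z$,
$$\langle n_t,w_t-z\rangle\ge\frac{\xi_t^2-\delta^2}{\max\{\xi_t,\delta\}}\ge\xi_t-2\delta .$$
It follows that
$$\langle h_t,z_t-z\rangle\le\langle h_t+2Hn_t,w_t-z\rangle-H\xi_t+4H\delta .$$
Sum over $t$, apply (4) to the inner algorithm, and use
$$\Big(\sum_t\|w_t-z\|^2\Big)^{1/2}\le\Big(\sum_t\|z_t-z\|^2\Big)^{1/2}+2\Big(\sum_t\xi_t\Big)^{1/2}.$$
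The result is (4) for $z_t$, plus
$$O\Big(H\sqrt{\log T\textstyle\sum_t\xi_t}\Big)-H\sum_t\xi_t+4H\ \le\ O(H\log T).\qquad∎$$

## C Proof of Theorem 8(b)

We use two published results.

- If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable formula, then $\mathrm{NP}=\mathrm{RP}$ [24].
- Given $J\subseteq\mathbb F_q^2$, one can list in time $\operatorname{poly}(q,m)$ all polynomials of degree at most $m$ whose graphs contain more than $\sqrt{m|J|}$ points of $J$ [13].

Let $\Phi$ be a uniquely satisfiable formula in $m$ variables, and let $\tau=(2\theta-1)/5$. Take the smallest prime $q>64m/\tau^6$. Set $d=q^2$ and index coordinates by $\mathbb F_q^2$. For $\alpha\in\{0,1\}^m$, let $\Gamma_\alpha$ be the graph of $s\mapsto\sum_j\alpha_js^{j-1}$, and define the unit vector $u_\alpha=q^{-1/2}\mathbf 1_{\Gamma_\alpha}$.

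**Decoding.** Given $y\ne0$, let
$$J=\{j:\ y_j\ge\tau\|y\|/(2\sqrt q)\},$$
so that $|J|\le4q/\tau^2$. Suppose $\langle y,u_\alpha\rangle\ge\tau\|y\|$. Coordinates outside $J$ contribute at most $\tau\|y\|/2$ to this inner product. Those in $J$ contribute at most $\|y\|\sqrt{|J\cap\Gamma_\alpha|/q}$. Therefore
$$|J\cap\Gamma_\alpha|\ge\tau^2q/4>\sqrt{m|J|}.$$
So all such $\alpha$ can be listed, and tested against $\Phi$, in polynomial time.

**The instance.** Use the instance of Theorem 8(a) with $u=u_{\alpha^\star}$, where $\alpha^\star$ is the satisfying assignment. To answer a projection or linear optimization query $y\neq 0$, run the decoder.

If it does not find $\alpha^\star$, then $\langle y,u\rangle<\tau\|y\|$. As in the proof of Lemma 6(b), the answer is then the one for $\tau\mathbb B$. If it finds $\alpha^\star$, then $u$ is known, and the answer is an elementary computation in the plane spanned by $y$ and $u$. Both oracle programs can thus be written down from $\Phi$ alone. The loss does not depend on $\Phi$.

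**The reduction.** Run the learner on this instance. If $\mathsf R_T\le\gamma T/8$, then (10) and Markov's inequality show that, with probability at least $1/2$, some decision satisfies $\langle x_t,u\rangle>\tau\|x_t\|$. Decoding all $T$ decisions then recovers $\alpha^\star$ in polynomial time. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
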